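\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ol}{\overline}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The exact step size threshold for second order proximal-gradient dynamics in nonconvex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
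\maketitle

\noindent\textbf{Abstract.} We consider the second order proximal-gradient system with damping $\gamma$ and step size $\lambda$ for the sum of a convex function and a function with $\beta$-Lipschitz gradient. A linear feasibility problem for measures determines a number $\kappa^*(\gamma)$ that separates two regimes. If $\lambda\beta<\kappa^*(\gamma)$ and the objective has the Kurdyka-\L{}ojasiewicz property, then bounded trajectories have finite length and converge to critical points. If $\lambda\beta>\kappa^*(\gamma)$, then some coercive semi-algebraic problem has a nonconstant periodic trajectory. The threshold is at least $2\gamma$ for $\gamma\le1$ and at least $1+\gamma^2$ for $\gamma\ge1$. This bound is sharp up to an absolute factor, and asymptotically exact as $\gamma\to0$. When only an upper bound $\ell$ on the curvature of the smooth term is prescribed, convergence is guaranteed if and only if $\gamma\ge2$ and $\lambda\ell\le\gamma^2$.

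\section{Introduction}

Consider the minimization of $\Phi=f+g$ over $\R^n$, where $f:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, while $g:\R^n\to\R$ has a $\beta$-Lipschitz gradient and need not be convex. Our subject is the set of parameters $\gamma,\lambda>0$ for which the trajectories of
\begin{equation}\label{sys}
\ddot x(t)+\gamma\dot x(t)+x(t)=\prox_{\lambda f}\big(x(t)-\lambda\nabla g(x(t))\big)
\end{equation}
converge to critical points of $\Phi$.

For convex $g$, systems of this type were studied by Antipin \cite{An}, Attouch and Alvarez \cite{AA}, and Bo\c t and Csetnek \cite{BC2}. For $f=0$ one obtains the heavy ball with friction, whose nonconvex theory needs no relation between $\gamma$ and $\lambda$; see B\'egout, Bolte and Jendoubi \cite{BBJ}. The first order analogue of \eqref{sys} with nonconvex $g$ was analysed in \cite{BC1}. Gokhale, Davydov and Bullo \cite{GDB} later showed that it decreases $\Phi$ for every step size.

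The closest work is that of Bo\c t, Csetnek and L\'aszl\'o \cite{BCL}; see also the survey \cite{Cs}. They prove that bounded trajectories of \eqref{sys} converge if $\Phi$ is bounded from below, a regularization of $\Phi$ on $\R^{3n}$ has the Kurdyka-\L{}ojasiewicz (KL) property, and $\gamma,\lambda$ satisfy three inequalities. One of these reads $\lambda\beta<\gamma/(L^2(L^2+\gamma^2+1))$, with a constant $L^2\ge\max\{(1+\gamma)^2,4+2\gamma\}$. It forces
\begin{equation}\label{old}
\lambda\beta<\min\Big\{\frac{\gamma}{20},\frac1{2\gamma^3}\Big\},
\end{equation}
and $\lambda\beta<1/48$ when $\gamma=1$. We know of no later enlargement of this range, and of no example showing that any restriction is needed.

We identify the threshold $\kappa^*(\gamma)$ at which convergence breaks down (Definition \ref{def-obs}). For $\lambda\beta<\kappa^*(\gamma)$ the conclusions of \cite{BCL} hold, and the KL property is needed only for $\Phi$ itself, at one cluster point (Theorems \ref{th-conv} and \ref{th-rate}). For $\lambda\beta>\kappa^*(\gamma)$ there are periodic trajectories, even with semi-algebraic data and with $f$ the indicator function of a compact convex set (Theorem \ref{th-per}). Putting
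\[
\kappa_0(\gamma)=\begin{cases}2\gamma,&\gamma\le1,\\ 1+\gamma^2,&\gamma\ge1,\end{cases}
\]
we show in Theorem \ref{th-bounds} that, with an absolute constant $C$,
\[
\kappa_0(\gamma)\le\kappa^*(\gamma)\le C\kappa_0(\gamma),\qquad \lim_{\gamma\to0}\frac{\kappa^*(\gamma)}{2\gamma}=1 .
\]
In contrast with \eqref{old}, every step size is therefore admissible once the damping is large enough. Finally, Theorem \ref{th-one} gives the exact parameter region in closed form, boundary included, when only the upper curvature of $g$ is prescribed.

The method is related to absolute stability theory. The measures that define $\kappa^*$ are dual objects to the multipliers of Zames and Falb \cite{ZF}. In discrete time, such duality bounds appear in \cite{ZCH}, and Kharitenko and Scherer \cite{KS} used duality to prove that the multiplier test for robust stability is exact when all dimensions are allowed. For the heavy ball algorithm on strongly convex functions, Goujaud, Taylor and Dieuleveut \cite{GTD} realized rotationally symmetric cycles through squared distances to convex hulls, a device that we borrow. Multipliers and feasible measures for that algorithm are also studied in \cite{PT}. These works concern stability of a single equilibrium in discrete time. Here time is continuous, there are two nonlinearities, and the critical points may form a continuum.

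\section{Preliminaries}

We write $\partial$ for the limiting subdifferential, so that $\partial\Phi=\partial f+\nabla g$, and we call $\ol x$ critical if $0\in\partial\Phi(\ol x)$. The critical points are the fixed points of $x\mapsto\prox_{\lambda f}(x-\lambda\nabla g(x))$.

\begin{definition}
The function $\Phi$ has the \emph{KL property} at $\ol x\in\dom\partial\Phi$ if there are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,+\infty)$, with $\varphi(0)=0$, of class $C^1$ and with $\varphi'>0$ on $(0,\eta)$, such that
\[
\varphi'(\Phi(x)-\Phi(\ol x))\dist(0,\partial\Phi(x))\ge1
\]
for all $x$ near $\ol x$ with $0<\Phi(x)-\Phi(\ol x)<\eta$. It has \emph{exponent} $\theta\in(0,1)$ at $\ol x$ if $\varphi(s)=cs^{1-\theta}$ is a possible choice.
\end{definition}

Proper lower semicontinuous semi-algebraic functions have the KL property throughout the domain of their subdifferential; see \cite{ABS}.

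For $a,b>0$, let $\cG(a,b)$ be the class of differentiable functions $\phi$ such that $\phi+\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-\phi$ are convex. Thus $\cG(\kappa,\kappa)$ consists of the functions with $\kappa$-Lipschitz gradient. Fix $\gamma>0$, and for $\omega,\theta\in\R$ and $q\in\CC$ put
\begin{gather}
p=p(\omega)=1-\omega^2+i\gamma\omega,\qquad k(\theta)=\int_0^1(1-s)e^{i\theta s}ds=\frac{1+i\theta-e^{i\theta}}{\theta^2},\nonumber\\
\Gamma_{a,b}(q)=\frac{(b-\ol q)(a+q)}{a+b}=b-\ol q-\frac{|b-q|^2}{a+b}=a+q-\frac{|a+q|^2}{a+b}.\label{Gam}
\end{gather}
We have $k(0)=\frac12$, $|k(\theta)|\le\min\{\frac12,\frac2{|\theta|}\}$ and $\re k(\theta)=(1-\cos\theta)/\theta^2\ge0$. The function $\tau\mapsto\tau^2k(\omega\tau)$ vanishes at $0$ together with its derivative, and its second derivative is $e^{i\omega\tau}$.

All measures $\mu$ below are finite positive Borel measures on $\R\times\CC$ with $\int(\omega^4+|q|^2)\,d\mu<+\infty$. To such a measure we attach two bounded continuous functions and a number:
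\begin{gather*}
F_\mu(\tau)=\re\int\ol{(1-p-q)}\,p\,k(\omega\tau)\,d\mu,\qquad
G_\mu(\tau)=\re\int\Gamma_{a,b}(q)\,k(\omega\tau)\,d\mu,\\
W(\mu)=\int(\gamma\re q+\omega\im q-\gamma)\,d\mu .
\end{gather*}

\begin{definition}\label{def-obs}
An \emph{$(a,b)$-obstruction} is a measure $\mu\ne0$ such that $F_\mu\ge0$ and $G_\mu\ge0$ on $\R$, and $W(\mu)\ge0$. We set
\[
\kappa^*(\gamma)=\inf\{\kappa>0:\text{ a $(\kappa,\kappa)$-obstruction exists}\}.
\]
\end{definition}

These conditions are linear in $\mu$ and do not involve $f$, $g$ or $n$. The variable $\omega$ stands for a frequency of $x$, and $q$ for the ratio of $\lambda\nabla g(x)$ to $x$ at that frequency. The three inequalities express, in turn, the convexity of $f$, the curvature bounds on $g$, and the absence of energy loss.

\section{Basic properties of the trajectories}

Assume that $\lambda g\in\cG(a,b)$. In the variable $X=(x,\dot x)$, system \eqref{sys} is governed by a globally Lipschitz vector field. Hence every initial condition determines a unique trajectory $x\in C^2(\R,\R^n)$. Along it we write
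\begin{gather*}
z=\lambda\nabla g(x),\qquad u=\ddot x+\gamma\dot x+x=\prox_{\lambda f}(x-z),\qquad w=x-u-z\in\lambda\partial f(u),\\
r=\|\dot X\|=(\|\dot x\|^2+\|\ddot x\|^2)^{1/2},\qquad \Psi=\lambda\Phi(u).
\end{gather*}
The curves $z,u,w$ are locally Lipschitz, and $\|\dot z\|+\|\dot u\|+\|x^{(3)}\|\le Cr$ almost everywhere. Here, and until the end of the proof of Lemma \ref{l-diss}, $C$ denotes constants that depend only on $\gamma,a,b$. Gronwall's lemma gives
\begin{equation}\label{gron}
r(t)\le e^{C|t-s|}r(s)\qquad\forall s,t\in\R.
\end{equation}
Since $x-u+\lambda\nabla g(u)-\lambda\nabla g(x)\in\lambda\partial\Phi(u)$, we also have
\begin{equation}\label{sub}
\dist(0,\lambda\partial\Phi(u))\le Cr .
\end{equation}
We shall use the energy
\[
H=\lambda f(u)+\lambda g(x)+\ip z{u-x}+\tfrac12\|u-x\|^2+\tfrac12\|\dot x\|^2,
\]
which is the kinetic energy plus $\lambda$ times the forward-backward envelope of \cite{PB}. For locally integrable $A,B:\R\to\R^n$ and $t,\tau\in\R$ put
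\[
D_{t,\tau}(A,B)=\int_t^{t+\tau}\!\!\int_t^s\ip{A(\sigma)}{B(s)}\,d\sigma\,ds .
\]

\begin{lemma}\label{l-basic}
The function $H$ is locally Lipschitz, $|H-\Psi|\le Cr^2$, and almost everywhere
\begin{equation}\label{Hdot}
\dot H=\ip{\dot z}{\ddot x+\gamma\dot x}-\gamma\|\dot x\|^2 .
\end{equation}
Moreover, for all $t,\tau\in\R$,
\begin{equation}\label{breg}
D_{t,\tau}(\dot w,\dot u)\ge0,\qquad D_{t,\tau}(b\dot x-\dot z,\,a\dot x+\dot z)\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The difference $\lambda f(u(s))-\lambda f(u(t))$ lies between $\ip{w(t)}{u(s)-u(t)}$ and $\ip{w(s)}{u(s)-u(t)}$. Hence $\lambda f(u)$ is locally Lipschitz, with derivative $\ip w{\dot u}$. In $\dot H$ the terms containing $\dot u$ cancel, because $w+z+u-x=0$, and what remains is \eqref{Hdot}. The bound on $H-\Psi$ follows from the Lipschitz continuity of $\nabla g$. Next,
\[
D_{t,\tau}(\dot w,\dot u)=\lambda f(u(t+\tau))-\lambda f(u(t))-\ip{w(t)}{u(t+\tau)-u(t)}\ge0 .
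\]
The function $\phi=\frac b2\|\cdot\|^2-\lambda g$ is convex with $(a+b)$-Lipschitz gradient. With $y=\nabla\phi(x)=bx-z$, the standard lower bound for such functions gives
\begin{align*}
D_{t,\tau}(\dot y,\dot x)&=\phi(x(t+\tau))-\phi(x(t))-\ip{y(t)}{x(t+\tau)-x(t)}\\
&\ge\frac{\|y(t+\tau)-y(t)\|^2}{2(a+b)}=\frac{D_{t,\tau}(\dot y,\dot y)}{a+b}.
\end{align*}
Since $(a+b)x-y=ax+z$, this is the second inequality in \eqref{breg}.
\end{proof}

In the range $\lambda\beta<\kappa_0(\gamma)$ an explicit Lyapunov function is available. It evaluates the objective along an exponential average of $u$, and it uses the convexity of $f$ as is done for the first order flow in \cite{GDB}.

\begin{lemma}\label{l-expl}
If $\Phi$ is bounded from below and $\lambda\beta<\kappa_0(\gamma)$, then $r\in L^2(0,+\infty)$ for every trajectory.
\end{lemma}

\begin{proof}
Define $\xi$ and $\phi$ on $[0,+\infty)$ by
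\[
\gamma\dot\xi+\xi=u,\quad \xi(0)=u(0),\qquad \gamma\dot\phi+\phi=f(u),\quad\phi(0)=f(u(0)).
\]
Jensen's inequality gives $f(\xi)\le\phi$. Hence $\lambda\dot\phi\le\frac\lambda\gamma(f(u)-f(\xi))\le\ip w{\dot\xi}$. Put $d=\xi-x$ and $v=\dot x-\gamma d$. Then
\[
\dot v=d,\qquad\dot d=\dot\xi-v-\gamma d,\qquad w=-d-\gamma\dot\xi-z .
\]
Let $\nu=\max\{1,\gamma\}$ and $V=\lambda\phi+\lambda g(\xi)+\frac{\nu^2}2(\|d\|^2+\|v\|^2)$. Then $V\ge\lambda\inf\Phi$, and
\begin{align*}
\dot V&\le\ip{\lambda\nabla g(\xi)-z-d-\gamma\dot\xi}{\dot\xi}+\nu^2\big(\ip d{\dot\xi}-\gamma\|d\|^2\big)\\
&\le-\gamma\|\dot\xi\|^2-\gamma\nu^2\|d\|^2+(\lambda\beta+\nu^2-1)\|d\|\|\dot\xi\| .
\end{align*}
The last form is negative definite, as $\lambda\beta<\kappa_0(\gamma)=1+2\gamma\nu-\nu^2$. So $d,\dot\xi\in L^2$. Therefore $\ddot x+\gamma\dot x=d+\gamma\dot\xi\in L^2$, which implies $\dot x,\ddot x\in L^2$.
\end{proof}

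\section{Asymptotic analysis}

The key step shows that, if there is no obstruction, then energy is dissipated on every time interval, up to boundary terms.

\begin{lemma}\label{l-diss}
Suppose that there is no $(a,b)$-obstruction. Then there is $K=K(\gamma,a,b)>0$ such that, whenever $\lambda g\in\cG(a,b)$, every trajectory satisfies
\begin{equation}\label{diss}
\frac1K\int_{t_1}^{t_2}r^2\le\Psi(t_1)-\Psi(t_2)+K\big(r(t_1)^2+r(t_2)^2\big)\qquad\forall t_1\le t_2 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{l-basic} it suffices to prove this with $H$ in place of $\Psi$. Assume the contrary. Then for each integer $m\ge1$ there are a system, in some dimension, a trajectory and $t_1\le t_2$ such that
\[
\frac Nm>H(t_1)-H(t_2)+mR,\qquad\text{where } N=\int_{t_1}^{t_2}r^2,\quad R=r(t_1)^2+r(t_2)^2 .
\]
By \eqref{Hdot}, $|H(t_1)-H(t_2)|\le CN$. So $N>0$, and $R/N\to0$ as $m\to\infty$.

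Take a smooth function $\chi$ that equals $1$ on $[t_1,t_2]$ and is supported in $[t_1-1,t_2+1]$, with $\chi,\dot\chi,\ddot\chi$ bounded by an absolute constant. Put
\[
v=\chi\dot x,\qquad\zeta=\chi\dot z,\qquad v^+=\ddot v+\gamma\dot v+v .
\]
On $[t_1,t_2]$ these functions equal $\dot x,\dot z,\dot u$ almost everywhere. Outside this interval $v,\dot v,\ddot v,\zeta$ are bounded by $C\sqrt R$, by \eqref{gron}. Let $\hat v_j,\hat\zeta_j$ be the unitary Fourier transforms of the coordinates of $v,\zeta$. The transform of $v_j^+$ is $p\hat v_j$. Define $\mu_m$ by
\[
\int\phi\,d\mu_m=\frac1N\sum_j\int_{\{\hat v_j\ne0\}}\phi\Big(\omega,\frac{\hat\zeta_j(\omega)}{\hat v_j(\omega)}\Big)|\hat v_j(\omega)|^2d\omega .
\]
Plancherel's theorem and \eqref{Hdot} give
\begin{gather}
\int(1+\omega^2)\,d\mu_m\to1,\qquad\int(\omega^4+|q|^2)\,d\mu_m\le C,\label{mom}\\
NW(\mu_m)=\int_\R\big(\ip\zeta{\dot v+\gamma v}-\gamma\|v\|^2\big)\ge H(t_2)-H(t_1)-CR\ge-\frac Nm-CR .\nonumber
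\end{gather}

Fix $\tau\ne0$. For compactly supported $A,B\in L^2(\R,\R^n)$ we have
\[
\int_\R D_{t,\tau}(A,B)\,dt=\int_0^\tau(\tau-s)\int_\R\ip{A(t)}{B(t+s)}\,dt\,ds
=\tau^2\re\sum_j\int\ol{\hat A_j}\hat B_j\,k(\omega\tau)\,d\omega .
\]
Apply this to the pairs $(v-v^+-\zeta,\,v^+)$ and $(bv-\zeta,\,av+\zeta)$. If $\dist(t,\{t_1,t_2\})>|\tau|+1$, then the segment from $t$ to $t+\tau$ lies in $[t_1,t_2]$ or outside the support of $\chi$, so $D_{t,\tau}\ge0$ by \eqref{breg}. By \eqref{gron}, the remaining $t$ contribute at least $-C_\tau R$, with $C_\tau$ independent of $m$. On the Fourier side, the sets $\{\hat v_j=0\}$ contribute zero for the first pair and a nonpositive amount for the second. Consequently
\[
\tau^2F_{\mu_m}(\tau)\ge-C_\tau R/N,\qquad(a+b)\tau^2G_{\mu_m}(\tau)\ge-C_\tau R/N .
\]

By \eqref{mom}, a subsequence of $(\mu_m)$ converges narrowly to a measure $\mu$ with $\int(\omega^4+|q|^2)d\mu\le C$. Along it, the integrals of continuous functions that are $o(\omega^4+|q|^2)$ at infinity converge. This applies to $1+\omega^2$, so $\mu\ne0$. It also applies to the integrands of $W$ and of $F(\tau)$. For the latter, note that $k(\omega\tau)=O(1/|\omega|)$ and $\re k(\omega\tau)=O(1/\omega^2)$, whence
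\[
\re\big[(1-\ol q)p\,k(\omega\tau)\big]-|p|^2\re k(\omega\tau)=O\big((1+|q|)(1+|\omega|)+\omega^2\big).
\]
Thus $W(\mu)\ge0$ and $F_\mu(\tau)\ge0$. By \eqref{Gam}, the integrand of $G(\tau)$ is a continuous function of linear growth minus a nonnegative continuous function. Hence $G_\mu(\tau)\ge\limsup G_{\mu_m}(\tau)\ge0$ along the subsequence. These inequalities extend to $\tau=0$ by continuity. So $\mu$ is an obstruction, a contradiction.
\end{proof}

Inequality \eqref{diss} alone does not rule out exponential growth. We exclude it by a continuation argument in the spirit of \cite{MR}. From now on, constants may also depend on $f,g,\lambda$.

\begin{lemma}\label{l-L2}
Suppose that $\lambda g\in\cG(a,b)$ and that there is no $(a,b)$-obstruction. If $x$ is bounded on $[0,+\infty)$, or if $\Phi$ is bounded from below, then $r\in L^2(0,+\infty)$.
\end{lemma}

\begin{proof}
In both cases $\Psi$ is bounded from below on $[0,+\infty)$. By \eqref{diss}, the function $I(t)=\int_0^tr^2$ satisfies $I\le C_0+K^2\dot I$, with $C_0$ depending on the trajectory. So $(I(t)-C_0)e^{-t/K^2}$ is nondecreasing, and
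\begin{equation}\label{alt}
I(t)=o(e^{t/K^2})\quad\Longrightarrow\quad I\le C_0 .
\end{equation}
If $x$ is bounded, then so is $\ddot x+\gamma\dot x=u-x$, hence so is $r$, and \eqref{alt} applies.

Now let $\Phi$ be bounded from below. Fix $\lambda_0\in(0,\lambda]$ with $\lambda_0\beta<\kappa_0(\gamma)$. Let $\Lambda$ be the set of step sizes $s\in[\lambda_0,\lambda]$ for which all trajectories have $r\in L^2(0,+\infty)$. Lemma \ref{l-expl} gives $\lambda_0\in\Lambda$, so it suffices to show that $\Lambda$ is closed and open in $[\lambda_0,\lambda]$.

For each $s\in[\lambda_0,\lambda]$ we have $sg\in\cG(a,b)$, so \eqref{diss} holds with the same $K$. The resolvent identity gives
\[
\|\prox_{sf}y-\prox_{s'f}y\|\le|1-s'/s|\,\|y-\prox_{sf}y\| .
\]
Thus the vector fields governing $X$ are uniformly Lipschitz, and those for $s$ and $s'$ differ by at most $C|s-s'|(1+\|X\|)$. For a fixed $x_*\in\dom f$ we have $sf(u)\le sf(x_*)+\ip w{u-x_*}$, whence $\Phi(u)\le C(1+\|X\|)^2$.

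Let $s\in\Lambda$. By \eqref{gron}, $r(t)\to0$. Letting $t_2\to+\infty$ in \eqref{diss} yields
\[
\int_0^{+\infty}r^2\le C_1^2(1+\|X(0)\|)^2,
\]
with $C_1$ independent of $s$ and of the trajectory. By continuous dependence on $s$ over bounded time intervals, $\Lambda$ is closed. The same bound gives $1+\|X(T)\|\le(1+C_1\sqrt T)(1+\|X(0)\|)$. Fix $T$ with $(2+C_1\sqrt T)^2<e^{T/K^2}$. For $s'$ near $s$, Gronwall's lemma shows that all trajectories with step size $s'$ satisfy
\[
1+\|X(T)\|\le(2+C_1\sqrt T)(1+\|X(0)\|).
\]
Iterating, and using $r\le C(1+\|X\|)$, we get $I(t)=o(e^{t/K^2})$. Hence $s'\in\Lambda$ by \eqref{alt}.
\end{proof}

We come to the convergence theorem.

\begin{theorem}\label{th-conv}
Suppose that $\lambda\beta<\kappa^*(\gamma)$ or, more generally, that $\lambda g\in\cG(a,b)$ for a pair $(a,b)$ without obstruction. Let $x$ be a trajectory of \eqref{sys}, and assume that $\Phi$ is bounded from below or that $x$ is bounded on $[0,+\infty)$. Then:
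\begin{itemize}
\item[(a)] $\dot x,\ddot x\in L^2(0,+\infty)$, both tend to $0$, and every cluster point of $x$ at $+\infty$ is critical;
\item[(b)] if $\Phi$ is coercive, then $x$ is bounded on $[0,+\infty)$;
\item[(c)] if $\Phi$ has the KL property at some cluster point $\ol x$ of $x$, then $\dot x,\ddot x\in L^1(0,+\infty)$ and $x(t)\to\ol x$ as $t\to+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\lambda\beta<\kappa^*(\gamma)$, take $a=b\in(\lambda\beta,\kappa^*(\gamma))$. Lemma \ref{l-L2} and \eqref{gron} give $r\in L^2$ and $r(t)\to0$. Hence $u-x\to0$, and (a) follows. By \eqref{diss}, $\Psi$ is bounded from above, which gives (b).

For (c) we use a storage function in the sense of Willems \cite{Wi}:
\[
E(t)=\sup_{s\ge t}\Big\{\Psi(s)-Kr(s)^2+\frac1K\int_t^sr^2\Big\}.
\]
The choice $s=t$ and \eqref{diss} show that $|E-\Psi|\le Kr^2$. By construction $E(t)+K^{-1}\int_0^tr^2$ is nonincreasing, so $\dot E\le-r^2/K$ almost everywhere.

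We may assume that $\Phi(\ol x)=0$. The function $f\circ\prox_{\lambda f}$ is continuous, because the Moreau envelope and the proximal operator are. So $\Psi\to0$ along any sequence of times on which $x\to\ol x$, and therefore $E(t)\to0$. If $r$ vanishes somewhere, then $x$ is constant by \eqref{gron}. Otherwise $E$ is strictly decreasing, and $E>0$.

Let $\varphi,\eta$ come from the KL property of $\lambda\Phi$, valid on the ball of radius $2\delta$ about $\ol x$. Put $\psi(s)=\varphi(s/2)+\sqrt s$. Choose $t_0$ such that $E<\eta$, $\Psi<\eta$ and $\|u-x\|<\delta$ on $[t_0,+\infty)$. Consider $t\ge t_0$ with $\|x(t)-\ol x\|<\delta$. If $\Psi(t)\ge E(t)/2$, then the KL inequality at $u(t)$, \eqref{sub} and concavity give $1\le C\varphi'(E(t)/2)r(t)$. If not, then $Kr(t)^2\ge E(t)/2$. In either case
\begin{equation}\label{KLE}
\psi'(E(t))\,r(t)\ge c
\end{equation}
for a constant $c>0$. Thus $r\le-\frac Kc\frac d{dt}\psi(E)$ for almost all such $t$. Since $\psi(E)$ is nonincreasing and nonnegative, we obtain
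\begin{equation}\label{len}
\int_{t_1}^{t_2}r\le\frac Kc\,\psi(E(t_1))
\end{equation}
whenever $t_1\ge t_0$ and $\|x-\ol x\|<\delta$ on $[t_1,t_2)$. As usual (see \cite{ABS}), choose $t_1\ge t_0$ with $\|x(t_1)-\ol x\|+\frac Kc\psi(E(t_1))<\delta$. By \eqref{len} the trajectory cannot reach the sphere of radius $\delta$ after $t_1$. So \eqref{len} holds with $t_2=+\infty$, and (c) follows.
\end{proof}

\begin{remark}
The regularization in \cite{BCL} has the form $\Phi(u)+c_1\|u-v\|^2+c_2\|w\|^2$. Testing its KL inequality at points $(u,u,0)$ gives the KL inequality for $\Phi$. In view of \eqref{old} and Theorem \ref{th-bounds} below, Theorem \ref{th-conv} therefore contains the convergence theorem of \cite{BCL}.
\end{remark}

\section{Convergence rates}

The rates obtained in \cite{BCL} persist up to the threshold.

\begin{theorem}\label{th-rate}
In the setting of Theorem \ref{th-conv}(c), suppose that $\Phi$ has exponent $\theta$ at $\ol x$. Then, as $t\to+\infty$,
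\[
\|x(t)-\ol x\|+\|\dot x(t)\|=\begin{cases}O(e^{-\alpha t})\ \text{ for some }\alpha>0,&\theta\le\frac12,\\ O\big(t^{-\frac{1-\theta}{2\theta-1}}\big),&\theta>\frac12.\end{cases}
\]
\end{theorem}

\begin{proof}
Let $x$ be nonconstant, $\vartheta=\max\{\theta,\frac12\}$ and $\sigma(t)=\int_t^{+\infty}r$. For small $s$ we have $\psi(s)\le Cs^{1-\vartheta}$ and $\psi'(s)\le Cs^{-\vartheta}$. For large $t$, \eqref{len} and \eqref{KLE} give $\sigma\le CE^{1-\vartheta}$ and $E^\vartheta\le Cr$. Hence $\dot\sigma\le-\alpha\sigma^{\vartheta/(1-\vartheta)}$ for some $\alpha>0$. It remains to integrate this inequality and to note that $\|x-\ol x\|+\|\dot x\|\le2\sigma$.
\end{proof}

By \eqref{gron}, only constant trajectories reach their limit in finite time, whatever the exponent.

\section{Existence of periodic trajectories}

We now turn an obstruction into a counterexample.

\begin{theorem}\label{th-per}
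Suppose that an $(a_0,b_0)$-obstruction exists, and let $a>a_0$, $b>b_0$ and $\lambda>0$. Then there are a dimension $n$, a compact convex semi-algebraic set $U\subseteq\R^n$ and a semi-algebraic function $g$ with $\lambda g\in\cG(a,b)$ such that \eqref{sys}, with $f$ the indicator function of $U$, has a nonconstant periodic trajectory.
\end{theorem}

\begin{proof}
\emph{Step 1: strict inequalities.} Let $\mu$ be the image of the obstruction under $q\mapsto q'=(1+\ve)q-\ve$, with $\ve>0$ small. This multiplies $W$ by $1+\ve$. With $a_1=(1+\ve)a_0+\ve<a$ and $b_1=(1+\ve)b_0-\ve\in(0,b)$ we have
\[
\ol{(1-p-q')}\,p=(1+\ve)\ol{(1-p-q)}\,p+\ve|p|^2,\qquad\Gamma_{a_1,b_1}(q')=(1+\ve)\Gamma_{a_0,b_0}(q).
\]
The polynomial $p$ has no real zero. By \eqref{Gam}, $\Gamma_{a,b}(q)-\Gamma_{a_1,b_1}(q)=c_1|b_1-q|^2+c_2|a+q|^2>0$, with constants $c_1,c_2>0$. From now on $G$ is formed with $(a,b)$. We conclude that $\mu$ is an $(a,b)$-obstruction, and that $F_\mu(\tau)$ and $G_\mu(\tau)$ are positive whenever
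\[
S(\tau):=\int\re k(\omega\tau)\,d\mu>0 .
\]

\emph{Step 2: reduction to finitely many harmonics.} Let $\omega_0>0$, let $\nu$ be a measure carried by $(\omega_0\Z\setminus\{0\})\times\CC$, and put $A(\nu)=\int\omega^{-1}\im q\,d\nu$. The formula for $k$ gives
\begin{equation}\label{per}
\begin{aligned}
\tau^2F_\nu(\tau)&=\re\int\ol{(1-p-q)}\,p\,\frac{1-e^{i\omega\tau}}{\omega^2}\,d\nu+\big(W(\nu)-A(\nu)\big)\tau,\\
\tau^2G_\nu(\tau)&=\re\int\Gamma_{a,b}(q)\,\frac{1-e^{i\omega\tau}}{\omega^2}\,d\nu-A(\nu)\tau .
\end{aligned}
\end{equation}
We claim that, for some $\omega_0$, there is such a measure $\nu\ne0$ with finite support and
\begin{equation}\label{goal}
W(\nu)=A(\nu)=0,\qquad F_\nu,G_\nu\ge0\ \text{ on }[-\pi/\omega_0,\pi/\omega_0].
\end{equation}
The functions in \eqref{per} are then $2\pi/\omega_0$-periodic, hence nonnegative on $\R$.

Consider the map that sends $(\omega,q)$ to the triple $(F,G,W)$ of the Dirac mass $\delta_{(\omega,q)}$, with values in $C_b(\R)^2\times\R$. Since $k$ is continuous and vanishes at infinity, this map is continuous on each of the sets $\{\omega=0\}$ and $\{\omega\ne0\}$. Its norm is $O(1+\omega^4+|q|^2)$. The triple of a measure is the Bochner integral of this map, so it can be approximated in norm by triples of finitely supported measures with rational frequencies. For a measure carried by $(\omega_0\Z\setminus\{0\})\times\CC$ we can instead keep the atoms in that set, and approximate $A$ as well.

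\emph{Case I: $S$ has a zero.} The function $S$ is even and continuous, and $S(0)>0$. Let $2\pi/\omega_0$ be its least positive zero. Then $\mu$ is carried by $(\omega_0\Z\setminus\{0\})\times\CC$. Evaluating \eqref{per} for $\mu$ at $\tau=\pm2\pi/\omega_0$ gives $W(\mu)=A(\mu)=0$. On $[-\pi/\omega_0,\pi/\omega_0]$ the functions $F_\mu,G_\mu$ have a positive lower bound. Take a close finitely supported approximation of $\mu$, and let $\ve'$ be the length of its vector $(W,A)$. The map $q\mapsto(W,A)(\delta_{(\omega_0,q)})$ is a real affine bijection of $\CC$ onto $\R^2$. So this vector can be cancelled by adding an atom of mass $\ve'$ at a point $(\omega_0,q)$, with $q$ in a fixed bounded set. If the approximation is close enough, we obtain \eqref{goal}.

\emph{Case II: $S>0$ on $\R$.} For $\delta_*=\delta_{(0,-a/2)}$, the functions $F,G$ are positive constants and $W<0$. For large $M$, the measure $\mu_1=\delta_*+\delta_{(1,iM)}$ has $W(\mu_1)>0$, and $F_{\mu_1},G_{\mu_1}$ have positive limits at $\pm\infty$. Adding a small multiple of $\mu_1$ to $\mu$, we achieve $\inf F>0$, $\inf G>0$ and $W>0$. These inequalities survive approximation by a finitely supported measure with rational frequencies. We then add a multiple of $\delta_*$ to make $W=0$. Finally we merge the atoms with $\omega=0$ into one, placed at the real part of their barycenter. This leaves $F$ and $W$ unchanged and, by \eqref{Gam}, does not decrease $G$.

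We arrive at a measure $m_0\delta_{(0,q_0)}+\mu'$ with $m_0>0$, $q_0\in\R$, $W=0$, $\inf F>0$ and $\inf G>0$. Here $\mu'$ has finite support and nonzero rational frequencies, so $F_{\mu'}$ and $G_{\mu'}$ vanish at infinity. Letting $\tau\to\infty$ shows that $-q_0>0$ and $\Gamma_{a,b}(q_0)>0$. For $\omega_0=1/j!$ with $j$ large, put
\[
\nu=m_0\delta_{(\omega_0,\tilde q)}+\mu',\qquad \tilde q=q_0+\frac{A(\mu')}{m_0}\Big(\frac{\omega_0^2}\gamma-i\omega_0\Big).
\]
Then $W(\nu)=A(\nu)=0$ and, uniformly in $\tau$,
\begin{align*}
F_\nu(\tau)&=-m_0q_0\re k(\omega_0\tau)+F_{\mu'}(\tau)+O(\omega_0),\\
G_\nu(\tau)&=m_0\Gamma_{a,b}(q_0)\re k(\omega_0\tau)+G_{\mu'}(\tau)+O(\omega_0).
\end{align*}
Since $\re k\ge2/\pi^2$ on $[-\pi,\pi]$, there is $T$ such that both functions are positive for $T\le|\tau|\le\pi/\omega_0$ and all small $\omega_0$. On $[-T,T]$ they converge uniformly, as $\omega_0\to0$, to the positive functions attached to $m_0\delta_{(0,q_0)}+\mu'$. This proves \eqref{goal}.

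\emph{Step 3: construction of $f$ and $g$.} Write $\nu=\sum_{j=1}^Jm_j\delta_{(\omega_j,q_j)}$. In $\CC^J=\R^{2J}$ define periodic curves by
\begin{gather*}
x_j(t)=\frac{\sqrt{m_j}}{\omega_j}e^{i\omega_jt},\qquad z_j=q_jx_j,\qquad u=\ddot x+\gamma\dot x+x,\\
w=x-u-z,\qquad y=bx-z,\qquad\xi=x-\frac y{a+b}.
\end{gather*}
By \eqref{per} and \eqref{goal}, for all $t$ and $\tau$,
\[
\ip{w(t)}{u(t)-u(t+\tau)}=\tau^2F_\nu(\tau)\ge0,\qquad\ip{y(t)}{\xi(t)-\xi(t+\tau)}=\tau^2G_\nu(\tau)\ge0 .
\]
With $U=\conv u(\R)$ and $V=\conv\xi(\R)$, these inequalities say that $\proj_U(x-z)=u$ and $\proj_Vx=\xi$. Both sets are convex hulls of polynomial images of a circle, so they are compact and semi-algebraic. The function $g$ defined by
\[
\lambda g=\frac b2\|\cdot\|^2-\frac{a+b}2\dist(\cdot,V)^2
\]
is semi-algebraic, and $\lambda g\in\cG(a,b)$. Moreover $\lambda\nabla g(x)=bx-(a+b)(x-\xi)=z$. Hence $x$ solves \eqref{sys}.
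\end{proof}

\begin{corollary}\label{cor}
Let $\gamma,\lambda,\beta>0$. If $\lambda\beta<\kappa^*(\gamma)$, then in every dimension, and for every coercive objective $f+g$ with the KL property and with $\nabla g$ $\beta$-Lipschitz, all trajectories converge to critical points. If $\lambda\beta>\kappa^*(\gamma)$, then some semi-algebraic objective of this kind admits a nonconstant periodic trajectory.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th-conv}, respectively Theorem \ref{th-per} with $a=b=\lambda\beta$.
\end{proof}

\section{Explicit parameter regions}

Let $h$ solve $h''+\gamma h'+h=0$ on $[0,+\infty)$ with $h(0)=0$ and $h'(0)=1$, and extend it by zero to $t<0$. Its Laplace transform is $1/(1+\gamma s+s^2)$, and $h\ge0$ when $\gamma\ge2$. We first use this sign to exclude obstructions.

\begin{lemma}\label{l-no}
Let $\gamma\ge2$. There is no $(a,\gamma^2)$-obstruction for any $a>0$. There is no $(\kappa,\kappa)$-obstruction with $\kappa^2<\frac{27}4\gamma^4-6\gamma^2$.
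\end{lemma}

\begin{proof}
From $\int h=1$, $\int th=\gamma$ and $\int he^{-i\omega t}dt=1/p$ we get
\[
p\int_0^{+\infty}t^2h(t)k(-\omega t)\,dt=\gamma^2-1+i\gamma\omega .
\]
Write $q=q_1+iq_2$. Every obstruction $\mu$ therefore satisfies
\[
J:=\int_0^{+\infty}t^2h(t)F_\mu(-t)\,dt=-\int\big(\omega^2+(\gamma^2-1)q_1+\gamma\omega q_2\big)d\mu\ge0 .
\]
If $b=\gamma^2$, then
\[
0\le J+\gamma W(\mu)+2G_\mu(0)=-\int\Big(\omega^2+\frac{|\gamma^2-q|^2}{a+\gamma^2}\Big)d\mu .
\]
So $\mu$ is concentrated at $(0,\gamma^2)$, and then $F_\mu<0$, which is absurd. If $a=b=\kappa$, then
\begin{align*}
0&\le J+\Big(\gamma-\frac2{3\gamma}\Big)W(\mu)+\frac{4\kappa}{9\gamma^2}G_\mu(0)\\
&=\int\Big[\frac{\kappa^2}{9\gamma^2}-\frac{3\gamma^2}4+\frac23-\Big(\omega+\frac{q_2}{3\gamma}\Big)^2-\Big(\frac{q_1}{3\gamma}-\frac\gamma2\Big)^2\Big]d\mu,
\end{align*}
which forces $\kappa^2\ge\frac{27}4\gamma^4-6\gamma^2$.
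\end{proof}

The next two lemmas construct obstructions.

\begin{lemma}\label{l-small}
For every $\sigma>2$ and all sufficiently small $\gamma$ there is a $(\sigma\gamma,\sigma\gamma)$-obstruction.
\end{lemma}

\begin{proof}
Let $\kappa=\sigma\gamma\le1$, $Q=1-\omega^2+\omega^4$ and $I_j=\int_\R\omega^{2j}Q^{-2}d\omega$. The substitution $\omega\mapsto1/\omega$ gives $I_1=I_2$. Integrating $(\omega/Q)'=(1+\omega^2-3\omega^4)/Q^2$ then gives $I_0=2I_1$. Let $\mu_0$ be the image of $Q^{-2}d\omega$ under $\omega\mapsto(\omega,i\kappa\omega^3)$, let $\mu_1$ be Lebesgue measure on $[0,1]\times\{0\}$, and put
\[
\mu=\mu_0+\ve\mu_1+\ve\delta_{(0,-\kappa/2)},\qquad\ve=(\sigma-2)I_1/3 .
\]
Then $W(\mu)=\gamma\big((\sigma-2)I_1-\ve(2+\kappa/2)\big)>0$. In this proof $h$ denotes the function defined above for damping $1$, that is, $h(t)=\frac2{\sqrt3}e^{-t/2}\sin\frac{\sqrt3t}2$ for $t\ge0$.

\emph{The sign of $G_\mu$.} The last two summands of $\mu$ contribute nonnegative functions, as $\Gamma_{\kappa,\kappa}$ is real and positive on their supports. With $s=-i\omega$ we have $Q=(1+s+s^2)(1-s+s^2)$, and so
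\[
\frac{\Gamma_{\kappa,\kappa}(i\kappa\omega^3)}{Q^2}=\frac\kappa2\,\frac{(1+s^3)^2}{Q^2}=\frac\kappa2\Big(\frac{1+s}{1+s+s^2}\Big)^2 .
\]
Fourier inversion gives $(\tau^2G_{\mu_0})''(\tau)=\pi\kappa\,\big((h+h')*(h+h')\big)(-\tau)$. Hence $\tau^2G_{\mu_0}(\tau)=\pi\kappa(P*P)(-\tau)$, where $P(t)=\int_0^t(h+h')=1-h'(t)$ for $t\ge0$ and $P(t)=0$ for $t<0$. The function $h^2+h'^2$ is nonincreasing on $[0,+\infty)$ and starts at $1$. So $P\ge0$, and $G_\mu\ge0$.

\emph{The sign of $F_\mu$.} We first show that the even $C^4$ function
\[
B(\tau)=\int_\R\frac{(1-\omega^2)(1-\cos\omega\tau)}{Q^2}\,d\omega
\]
is nonnegative. Its derivatives of order at most $3$ vanish at $0$, because $B''(0)=I_1-I_2=0$. By the residue theorem, for $\tau>0$ the function $B-(I_0-I_1)=B-I_1$ is a combination of $e^{s\tau}$ and $\tau e^{s\tau}$ with $1+s+s^2=0$. Thus $(1+\frac d{d\tau}+\frac{d^2}{d\tau^2})^2B=I_1$, and $B(\tau)=I_1\int_0^\tau h*h$ for $\tau\ge0$. Let $T=2\pi/\sqrt3$, $\varrho=e^{-T/2}<\frac12$ and $h_0=h\mathbf 1_{[0,T]}\ge0$. Since $h=\sum_{j\ge0}(-\varrho)^jh_0(\cdot-jT)$, we get
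\[
B(\tau)=I_1\sum_{j\ge0}(-1)^j(j+1)\varrho^j\int_{-\infty}^{\tau-jT}h_0*h_0 .
\]
The terms alternate in sign and their moduli are nonincreasing, so $B\ge0$.

Consequently the continuous function
\[
F_0(\tau)=\int\omega^2(1-\omega^2)\re k(\omega\tau)\,d(\mu_0+\ve\mu_1)
\]
is positive on $\R$: the part due to $\mu_0$ is $B(\tau)/\tau^2$, and the part due to $\mu_1$ is positive. It does not depend on $\gamma$. On the support of $\mu_0+\mu_1$ we have $\ol{(1-p-q)}\,p=\omega^2(1-\omega^2)+O(\gamma(1+|\omega|^5))$. Therefore
\[
F_\mu(\tau)\ge F_0(\tau)+\gamma\Big(\frac{\ve\sigma}4-R(\tau)\Big),\qquad R(\tau)=C\int(1+|\omega|^5)|k(\omega\tau)|\,d(\mu_0+\ve\mu_1).
\]
The function $R$ is bounded, independent of $\gamma$, and tends to $0$ at infinity by dominated convergence. So the bracket is positive outside a fixed compact interval. On that interval $F_0$ dominates for small $\gamma$.
\end{proof}

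\begin{lemma}\label{l-large}
\begin{itemize}
\item[(i)] For all $\sigma>1$ and $\gamma_0>0$ there is $\alpha>0$ such that an $(\alpha\gamma^2,\sigma\gamma^2)$-obstruction exists for every $\gamma\ge\gamma_0$.
\item[(ii)] If $\gamma<2$, then for every $\sigma>0$ there is $\alpha>0$ such that an $(\alpha\gamma^2,\sigma\gamma^2)$-obstruction exists.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\ve=\gamma^{-2}$. Given a real $y\in C_c^\infty(\R)$, define $Y$ by $Y''=y$ and $Y(0)=Y'(0)=0$. Suppose that, for some $\sigma'<\sigma$ and all $t\in\R$,
\begin{equation}\label{ycond}
\begin{gathered}
y(0)+y'(0)=-\ve,\qquad Y(t)\ge-\sigma't^2/2,\\
B(t):=y(t)-y(0)+Y'(t)+\ve(Y(t)+t)\ge0 .
\end{gathered}
\end{equation}
Note that $B(0)=B'(0)=0$ and $B''=y''+y'+\ve y$. We first derive an obstruction from \eqref{ycond}.

Write $y(t)=\int\tilde y(\xi)e^{i\xi t}d\xi$. Let $m$ be the probability density proportional to $(1+\xi^2)^{-3}$, and let $\eta\in(0,1)$. Let $\mu$ be the sum of $(1-\eta)\delta_{(0,0)}$ and the image of $\eta m(\xi)d\xi$ under
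\[
\omega=\gamma\xi,\qquad q=\gamma^2\Big(\xi^2-i\xi-\frac{\ol{\tilde y(\xi)}}{\eta m(\xi)}\Big).
\]
On this curve $\ol{1-p-q}=\gamma^2\tilde y/(\eta m)$ and $p=\gamma^2((i\xi)^2+i\xi+\ve)$, while $1-p-q=0$ at the atom. Hence
\[
t^2F_\mu(t/\gamma)=\gamma^4B(t)\ge0,\qquad W(\mu)=-\gamma^3(y(0)+y'(0))-\gamma=0 .
\]
For $(a,b)=(\alpha\gamma^2,\sigma\gamma^2)$ and $t\ne0$, the second expression in \eqref{Gam} gives
\[
\gamma^{-2}G_\mu(t/\gamma)\ge\frac\sigma2+\frac{Y(t)}{t^2}-C\eta-\frac C\alpha\Big(1+\frac{\|y\|_{H^3}^2}\eta\Big),
\]
with $C$ depending only on $\sigma$. Choosing first $\eta$ small and then $\alpha$ large makes $\mu$ an obstruction. The choice of $\alpha$ depends only on $\sigma$, $\sigma'$ and a bound for $\|y\|_{H^3}$.

It remains to construct $y$. Fix a smooth $\phi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$. Fix an even $\psi\in C_c^\infty(\R)$ with $\psi\ge0$, $\psi(t)=t^2$ on $[-1,1]$ and $\int_0^\infty\psi=1$. For $c\ge0$, $d>1$ and large $N$ put
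\[
y(t)=\phi(Nt)\big(-c+(c-\ve)t\big)+dN\psi(Nt).
\]
The following estimates are uniform for $\ve$ in a bounded set. We have $y(0)+y'(0)=-\ve$ and $y\ge-c-O(1/N)$. So the first line of \eqref{ycond} holds if $c<\sigma'$ and $N$ is large. For $|t|\le1/N$ we have $B''=2dN^3+O(N^2)>0$, and hence $B\ge0$. For $|t|\ge1/N$ we have
\[
y(t)\ge0,\qquad Y'(t)=d\int_0^{Nt}\psi+O(1/N),\qquad Y(t)=d|t|+O\big((1+|t|)/N\big),
\]
and therefore
\begin{equation}\label{Blow}
B(t)\ge c+d\int_0^{Nt}\psi+\frac{\ve(d-1)}2|t|-O(1/N).
\end{equation}
For $t\ge1/N$ the integral is at least $\frac13$, so $B(t)>0$. For $t\le-1/N$ it is at least $-1$.

In case (i) choose $1<d<c<\sigma'<\sigma$. Then \eqref{Blow} gives $B\ge0$ everywhere, with one $N$ for all $\ve\le\gamma_0^{-2}$. For these $\ve$ the norm $\|y\|_{H^3}$ is bounded, which proves (i).

In case (ii) choose $c=0$, $d=2$ and $\sigma'=\sigma/2$. Then $B\ge0$ outside a compact subset of $(-\infty,0)$. Since $\ve>\frac14$, we may put $\nu=\sqrt{\ve-1/4}$ and
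\[
Z_0(t)=-e^{-t/2}\sin(\nu t)\,\mathbf 1_{[-\pi/\nu,0]}(t)\ge0 .
\]
In the sense of distributions, $Z_0''+Z_0'+\ve Z_0=\nu\delta_0+\nu e^{\pi/(2\nu)}\delta_{-\pi/\nu}$. Take $\varrho\in C_c^\infty(-\infty,0)$ with $\varrho\ge0$ and $\nu\varrho\ge-B$. The function $Z=Z_0*\varrho$ is smooth, nonnegative and compactly supported in $(-\infty,0)$. Replacing $y$ by $y+Z''$ preserves the first line of \eqref{ycond} and increases $B$ by $Z''+Z'+\ve Z\ge\nu\varrho$. So \eqref{ycond} holds.
\end{proof}

We can now locate the threshold of Corollary \ref{cor}.

\begin{theorem}\label{th-bounds}
There is an absolute constant $C$ such that $\kappa_0(\gamma)\le\kappa^*(\gamma)\le C\kappa_0(\gamma)$ for all $\gamma>0$. Moreover,
\[
\lim_{\gamma\to0}\frac{\kappa^*(\gamma)}{2\gamma}=1,\qquad\text{and}\qquad\kappa^*(\gamma)\ge\gamma\sqrt{\tfrac{27}4\gamma^2-6}\quad\text{for }\gamma\ge2 .
\]
\end{theorem}

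\begin{proof}
If $\kappa^*(\gamma)<\lambda\beta<\kappa_0(\gamma)$, then the periodic trajectory of Corollary \ref{cor} contradicts Lemma \ref{l-expl}. So $\kappa^*\ge\kappa_0$. Together with Lemma \ref{l-small} this gives the limit. In particular $\kappa^*(\gamma)\le3\gamma$ on some interval $(0,\gamma_0]$. By \eqref{Gam}, an obstruction remains one when $a$ or $b$ is increased. So Lemma \ref{l-large}(i) with $\sigma=2$ yields $\kappa^*(\gamma)\le\max\{\alpha,2\}\gamma^2$ for $\gamma\ge\gamma_0$. Since $\gamma^2\le\kappa_0(\gamma)$, the upper bound follows. The last inequality is contained in Lemma \ref{l-no}.
\end{proof}

If the negative curvature of $g$ is left unrestricted, the region of convergence has a closed form.

\begin{theorem}\label{th-one}
Let $\gamma,\lambda,\ell>0$. Consider, in all dimensions, the problems in which $\nabla g$ is Lipschitz, with an arbitrary constant, and $\frac\ell2\|\cdot\|^2-g$ is convex. The conclusions of Theorem \ref{th-conv} hold for all such problems if and only if
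\[
\gamma\ge2\qquad\text{and}\qquad\lambda\ell\le\gamma^2 .
\]
For all other parameters, some coercive semi-algebraic problem in this class has a nonconstant periodic trajectory.
\end{theorem}

\begin{proof}
Under the two inequalities, $\lambda g\in\cG(a,\gamma^2)$ for some $a>0$, so Lemma \ref{l-no} and Theorem \ref{th-conv} apply. Otherwise choose $b_0\in(0,\lambda\ell)$, with $b_0>\gamma^2$ in case $\gamma\ge2$. Lemma \ref{l-large} provides an $(a_0,b_0)$-obstruction for some $a_0$, and Theorem \ref{th-per} applies with $b=\lambda\ell$.
\end{proof}

\begin{remark}
Three questions are not settled here. We have no closed formula for $\kappa^*(\gamma)$ at a fixed $\gamma$, and we do not decide the borderline case $\lambda\beta=\kappa^*(\gamma)$. Also, the dimension in Theorem \ref{th-per} depends on the parameters, so the threshold in a prescribed dimension may be larger.
\end{remark}

\end{document}
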